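# A Short Proof of Convergence under Learning and Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins (1997) added best-reply learners to the two-population replicator dynamics and found that, from any interior initial state, play converges to Nash equilibrium. The result covers all $2\times2$ games in continuous time, and Shapley's $3\times3$ game in continuous and discrete time. A simpler, self-contained proof is given. In continuous time, one identity for relative entropy settles both Shapley's game and the $2\times2$ games whose only equilibrium is fully mixed. A sign argument handles the other $2\times2$ games, and a telescoping sum handles Shapley's game in discrete time.

# 1 Introduction

In games with a cycle of best replies, adaptive dynamics often fail to settle down. The replicator dynamics circle the equilibrium of matching pennies, and fictitious play cycles in the example of Shapley (1964). Hopkins (1997) showed that convergence returns in both games if each population contains agents who reply optimally to their last opponent, and selection acts on these agents along with the rest.

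His argument, the only earlier one known to me, treats the two kinds of game separately. For cyclic $2\times2$ games it uses a constant of motion together with a second, monotone function. For Shapley's game it uses a third function, which does not keep orbits away from the one state where fitness is undefined.

The argument here rests on one observation. The learners' play is a linear function of the opposing population's play. Hence the entropy relative to an interior rest point has a derivative that is a *quadratic form in the deviation of play from equilibrium*. In both kinds of game a suitable rest point makes this form negative definite. The same function then keeps orbits away from the boundary and forces them to converge.

The tools are classical. Relative entropy is the Liapunov function of Hofbauer, Schuster and Sigmund (1979) and Zeeman (1980). Its use for continua of equilibria goes back to Thomas (1985), and weighting the two populations is standard (Hofbauer and Sigmund, 1988). Fujimoto, Ariu and Abe (2025) obtain a similar quadratic form in a different model, a zero-sum game where one player adjusts a reactive strategy. The contribution here is to reduce Hopkins's two cases to one calculation. No result from these works is assumed.

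# 2 Learning and Selection

We begin with Hopkins's model. Two populations play a game with payoff matrices $A$ ($n\times m$) and $B$ ($m\times n$). In the first population a share $x_i$ always plays strategy $i$, and the remaining share $\alpha=x_{n+1}$ learns. Write $\mathbf x=(x_1,\dots,x_n)$, and define $\mathbf y$ and $\beta=y_{m+1}$ likewise for the second population. A *state* is $\xi=(\mathbf x,\alpha;\mathbf y,\beta)$. It is *interior* if all its shares are positive.

A learner plays a best reply to the last opponent's strategy, breaking ties uniformly. Let column $j$ of the matrix $M$ be the uniform distribution on the first player's best replies to $j$. Define $N$ likewise for the second player. Within a generation, the learners' strategy distributions follow

$$\mathbf p(s+1)=M(\mathbf y+\beta\mathbf q(s)),\qquad \mathbf q(s+1)=N(\mathbf x+\alpha\mathbf p(s)).\tag{1}$$

**Lemma 1** *If $\alpha\beta<1$, the process (1) converges to a unique fixed point $(\mathbf p,\mathbf q)$, which depends smoothly on the state.*

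**Proof:** We have $\mathbf p(s+2)=M(\mathbf y+\beta N\mathbf x)+\alpha\beta MN\mathbf p(s)$. As $MN$ is column stochastic, this is an $\ell^1$ contraction, with fixed point $(I-\alpha\beta MN)^{-1}M(\mathbf y+\beta N\mathbf x)$. The same argument applies to $\mathbf q$. $\square$

By *play* we mean the resulting strategy frequencies $\mathbf z=\mathbf x+\alpha\mathbf p$ and $\mathbf w=\mathbf y+\beta\mathbf q$. Thus $\mathbf p=M\mathbf w$ and $\mathbf q=N\mathbf z$, and play is the unique solution of

$$\mathbf z=\mathbf x+\alpha M\mathbf w,\qquad \mathbf w=\mathbf y+\beta N\mathbf z.\tag{2}$$

In the first population, the payoffs of the types in excess of the average are

$$g_i=(A\mathbf w)_i-\mathbf z\cdot A\mathbf w\quad(i\le n),\qquad g_{n+1}=(M\mathbf w-\mathbf z)\cdot A\mathbf w.$$

Selection in continuous time is

$$\dot x_i=x_ig_i,\qquad i=1,\dots,n+1,\tag{3}$$

and in discrete time it is

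$$x_i(t+1)=x_i(t)\Big(1+\frac{g_i}{C+\mathbf z\cdot A\mathbf w}\Big).\tag{4}$$

The second population obeys the corresponding equations with payoff vector $B\mathbf z$. The constant $C$ must make $C$ plus each type's payoff positive at all interior states. Both dynamics then preserve the interior.

**Theorem** (Hopkins) *From any interior initial state, play converges to a Nash equilibrium*

*(a) in every $2\times2$ game, under (3);*

*(b) in Shapley's game, under (3), and under (4) for every admissible $C$.*

*In (a), if the only equilibrium is fully mixed, the corresponding set of rest points is asymptotically stable.*

Part (a) and the stability statement are Propositions 1 and 2 below. Part (b) is Proposition 3.

# 3 Equilibrium

Let $(\mathbf z^*,\mathbf w^*)$ be a fully mixed Nash equilibrium, and put

$$\zeta=\mathbf z-\mathbf z^*,\qquad \omega=\mathbf w-\mathbf w^*,\qquad d=|\zeta|^2+|\omega|^2,$$

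where $|\cdot|$ is the Euclidean norm. The interior states with play $(\mathbf z^*,\mathbf w^*)$ form a set $E$ of rest points. By (2), they are the states $\bar\xi$ with positive shares and

$$\bar{\mathbf x}=\mathbf z^*-\bar\alpha M\mathbf w^*,\qquad \bar{\mathbf y}=\mathbf w^*-\bar\beta N\mathbf z^*.$$

All small $\bar\alpha,\bar\beta>0$ give such a state. For $\bar\xi\in E$ and $\theta>0$, define the relative entropy

$$H=\sum_{i=1}^{n+1}\bar x_i\log\frac{\bar x_i}{x_i}+\theta\sum_{j=1}^{m+1}\bar y_j\log\frac{\bar y_j}{y_j}.$$

It is nonnegative, vanishes only at $\bar\xi$, and tends to infinity at the boundary. Now

$$\sum_{i=1}^{n+1}\bar x_ig_i=(\bar{\mathbf x}+\bar\alpha M\mathbf w-\mathbf z)\cdot A\mathbf w=(\bar\alpha M\omega-\zeta)\cdot A\omega.\tag{5}$$

We may replace $A\mathbf w$ by $A\omega$ here because $A\mathbf w^*$ has equal entries and the entries of the other factor sum to zero. Adding the same calculation for the second population gives, under (3),

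$$\boxed{\ \dot H=\zeta\cdot A\omega+\theta\,\omega\cdot B\zeta-\bar\alpha\,M\omega\cdot A\omega-\theta\bar\beta\,N\zeta\cdot B\zeta.\ }\tag{6}$$

**Lemma 2** *Suppose that, for some $\bar\xi\in E$ and $\theta,\delta>0$, we have $\dot H\le-\delta d$ throughout the interior. Then every interior orbit of (3) converges to a point of $E$.*

**Proof:** As $H$ does not increase, the orbit stays in a compact subset of the interior, so $\dot d$ is bounded. Also $\int_0^\infty d(t)\,\mathrm dt\le H(\xi(0))/\delta$. An integrable function with bounded derivative tends to zero (Barbalat's lemma). Hence $d\to0$, and the orbit has an accumulation point $\hat\xi\in E$.

By (6), the entropy relative to $\hat\xi$ has derivative $O(d)$, so it converges. Its limit along a subsequence is zero. Hence $\xi(t)\to\hat\xi$. $\square$

Consider now a $2\times2$ game. The payoff differences

$$u=(A\mathbf w)_1-(A\mathbf w)_2,\qquad v=(B\mathbf z)_1-(B\mathbf z)_2$$

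are affine functions of $w_1$ and $z_1$ respectively. Let $\kappa$ and $\lambda$ be their slopes. Call the game *cyclic* if both functions have a zero in $(0,1)$ and $\kappa\lambda<0$. These are exactly the games whose only equilibrium is fully mixed.¹

**Proposition 1** *In a cyclic game, $E$ is asymptotically stable under (3), and every interior orbit converges to a point of $E$.*

**Proof:** The matrix $M$ is the identity if $\kappa>0$ and exchanges the two coordinates if $\kappa<0$. So $M\omega=\operatorname{sgn}(\kappa)\,\omega$, and likewise $N\zeta=\operatorname{sgn}(\lambda)\,\zeta$. The first two terms of (6) add up to $(\kappa+\theta\lambda)\zeta_1\omega_1$. Taking $\theta=-\kappa/\lambda$ leaves

$$\dot H=-|\kappa|\,(\bar\alpha\,\omega_1^2+\bar\beta\,\zeta_1^2).$$

Since $d=2(\zeta_1^2+\omega_1^2)$, Lemma 2 gives convergence.

The formula gives $\dot H\le0$ for every $\bar\xi$ in the closure of $E$, with $0\log0=0$. So interior orbits that start near such a point stay near it. As the closure is compact, $E$ is stable. $\square$

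> ¹ Hopkins designates this case by $ab<0$ in his normalisation (11). Read literally, that inequality is incompatible with his equilibrium frequencies $(b,a)$, so we follow his verbal description of the case. Propositions 1 and 2 together cover every $2\times2$ game.

For the remaining games we adapt the familiar argument that orbits of planar cooperative or competitive systems are eventually monotone (see Hofbauer and Sigmund, 1988). Ties in payoffs are allowed.

**Proposition 2** *In a $2\times2$ game that is not cyclic, play converges to a Nash equilibrium along every interior orbit of (3).*

**Proof:** We first show that each of $u,v$ is eventually nonnegative or eventually nonpositive. Differentiating $z_1=x_1+\alpha p_1$ and $w_1=y_1+\beta q_1$ gives

$$\dot z_1=Su+\alpha\mu\,\dot w_1,\qquad \dot w_1=Tv+\beta\nu\,\dot z_1.\tag{7}$$

Here $\mu=M_{11}-M_{12}$ and $\nu=N_{11}-N_{12}$ lie in $[-1,1]$. The number $S=x_1+\alpha p_1^2-z_1^2$ is positive, being the variance of the values $1,0,p_1$ with weights $x_1,x_2,\alpha$. Likewise $T=y_1+\beta q_1^2-w_1^2>0$.

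If $u$ and $v$ ever vanish together, the orbit is stationary, so suppose they do not. If one is the zero function, the other then never vanishes along the orbit, and the claim holds. Otherwise, at any time when $u=0$ we have $\kappa\ne0$, and by (7)

$$\frac{\mathrm d}{\mathrm dt}(uv)=\frac{\kappa Tv^2}{1-\alpha\beta\mu\nu}$$

has the sign of $\kappa$. When $v=0$, this derivative similarly has the sign of $\lambda\neq0$. If both kinds of zero occur, then $\kappa\lambda>0$, because the game is not cyclic. So $uv$ crosses zero in the same direction whenever it vanishes, and can vanish at most once. The claim follows.

Since $\dot x_1=x_1z_2u$ and $\dot x_2=-x_2z_1u$, both shares are eventually monotone, and one is eventually nondecreasing. The same holds for $y_1,y_2$. So the state converges to a limit with $\alpha,\beta<1$, and play converges by Lemma 1. If a strategy earned more than the average in the limit, its fixed type would grow exponentially, which is impossible. The limit is therefore a Nash equilibrium. $\square$

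This proves (a). Two further facts follow, though the Theorem does not need them.

First, a fully mixed equilibrium with $\kappa\lambda>0$ is unstable. Relabel strategies so that $\kappa,\lambda>0$, and hence $\mu=\nu=1$. By (7), $z_1$ and $w_1$ both increase while $u,v>0$. So from any interior state with $z_1>z_1^*$ and $w_1>w_1^*$, play tends to the pure equilibrium $z_1=w_1=1$.

Second, Hopkins expected from a linearisation that cyclic games would also converge in discrete time when $C$ is large. The function $H$ proves this globally.

**Corollary** *Under the hypothesis of Lemma 2, and so in every cyclic game, there is a $C_0$ such that, for all $C\ge C_0$, play under (4) converges to $(\mathbf z^*,\mathbf w^*)$ from every interior state.*

**Proof:** Uniformly on the interior, $g_i=O(\sqrt d)$, and the sum (5) is $O(d)$. Expanding the logarithm for large $C$,

$$\sum_i\bar x_i\log\Big(1+\frac{g_i}{C+\mathbf z\cdot A\mathbf w}\Big)=\frac1C\sum_i\bar x_ig_i+O(d/C^2),$$

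and likewise for the second population. So one step changes $H$ by at most $-\delta d/C+O(d/C^2)$, which is at most $-\delta d/(2C)$ for large $C$. As $H\ge0$, we get $\sum_t d(t)<\infty$. $\square$

# 4 Shapley's $3\times3$ Example

In Shapley's game $A=I$ and $B\mathbf z=(z_3,z_1,z_2)$. Thus $M=I$ and $N=B$. The unique equilibrium is $\mathbf z^*=\mathbf w^*=(\frac13,\frac13,\frac13)$, and the admissible constants in (4) are $C\ge0$. The set $E$ is the interior part of the plane $x_1=x_2=x_3$, $y_1=y_2=y_3$.

**Proposition 3** *In Shapley's game, under (3) or under (4) with any $C\ge0$, every interior orbit approaches this plane, and play converges to $(\mathbf z^*,\mathbf w^*)$.*

**Proof:** By (2), it suffices to show that $d\to0$. Since $\zeta+B\zeta+B^2\zeta=0$ and $B$ preserves length,

$$\zeta\cdot\omega+\omega\cdot B\zeta=-\omega\cdot B^2\zeta\le d/2.\tag{8}$$

In continuous time, take $\theta=1$ and $\bar\alpha=\bar\beta=3/4$, so that the other shares of $\bar\xi$ are $1/12$. Then (6) gives $\dot H\le d/2-3d/4=-d/4$, and Lemma 2 applies.

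In discrete time, put $k=C+1/3$. One step of (4) multiplies $\alpha\beta$ by

$$\frac{(1+|\omega|^2/k)\,(1+|\zeta|^2/k)}{(1+\zeta\cdot\omega/k)\,(1+\omega\cdot B\zeta/k)}.$$

Both $|\omega|^2$ and $|\zeta|^2$ are at most $2/3\le2k$. In the numerator use $\log(1+r)\ge\frac r2\log3$, which holds on $[0,2]$ by concavity. In the denominator use $\log(1+r)\le r$ and (8). Then $\log(\alpha\beta)$ rises at each step by at least

$$\frac{\log3-1}{2k}\,d.$$

Since $\log3>1$ and $\log(\alpha\beta)\le0$, we get $\sum_t d(t)<\infty$. $\square$

The Theorem is now proved.

Hopkins left open whether the learners can take over both populations in this game, that is, whether $\alpha\beta\to1$ along some interior orbit. They cannot. In continuous time this is contained in Lemma 2. In discrete time, once $d$ is small, the increment of $\log\alpha$ is $O(d)$. So is the increment of $\log(x_1x_2x_3)$, namely

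$$\sum_{i=1}^3\log(1+\omega_i/k)-3\log(1+\zeta\cdot\omega/k),$$

because $\sum_i\omega_i=0$. As $d$ is summable, $\alpha$ and $x_1x_2x_3$ have positive limits. The same holds in the second population, so the orbit converges to a point of $E$.

# 5 Discussion

The function $H$ is closely related to the three that Hopkins uses. In a cyclic game with $\theta=1$ and $\bar\alpha=\bar\beta$, it equals $-\log V_1+\bar\alpha\log V_2$ up to a constant, where $V_1$ is his constant of motion and $V_2$ his monotone function. In Shapley's game, letting $\bar\alpha,\bar\beta\to1$ turns $H$ into $-\log(\alpha\beta)$. The product $\alpha\beta$, used above for discrete time, is his third function.

The saving is that convergence and the boundary no longer need separate arguments for the two kinds of game. Monotonicity of $\alpha\beta$ alone allows an orbit to approach $\alpha=\beta=1$. Play is discontinuous there, so the usual Liapunov theorem gives no information about it. An interior reference point removes this case in continuous time. In discrete time the summable bound on $d$ bypasses it, and also replaces the analysis of equality in the Cauchy–Schwarz inequality. Proposition 2 supplies the non-cyclic games, for which the original paper gives no detailed argument.

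Nothing is claimed here about $2\times2$ games in discrete time beyond the Corollary. Nor do we treat the two further games that Hopkins mentions briefly after his main results. The identity (6), however, holds in any bimatrix game with a fully mixed equilibrium, and there it gives a sufficient condition for convergence that requires checking only one quadratic form.
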